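# Optimal Downlink Communication for Multiplayer Federated Learning: Tight Lower Bounds via Staleness Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Federated Learning (MpFL), $n$ players with $d$-dimensional strategies seek an equilibrium through a server. Existing methods keep every player informed about the whole joint strategy, which has dimension $D=nd$, and compression has been proposed to reduce this overhead. We show that the overhead is inherent. Under the standard MpFL assumptions with condition number $\kappa$, the server must send $\Omega(nD\kappa\log(1/\epsilon))$ bits to reach squared error $\epsilon$. This holds for every protocol based on the players' partial-gradient oracles, provided $d$ exceeds a fixed polynomial in $n$, $\kappa$ and the number of oracle calls. The games are quadratic, the uplink is free, the server may use a different randomized encoding for each player, and there is no linear-span assumption. C-PEARL-SGD with scalar rounding attains the bound. The same argument gives tight bounds for strongly monotone Lipschitz games and for potential games.

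## 1 Introduction

Multiplayer Federated Learning, introduced by Yoon, Choudhury and Loizou [2], treats federated clients as the players of a game. Its basic method, PEARL-SGD, alternates local steps with synchronizations. In classical federated learning, the server returns an average whose size does not depend on the number of clients. In MpFL it returns a concatenation, so one synchronization sends about $n^2d$ numbers from the server to the players. For this reason, [2] recommends MpFL mainly for systems with few participants and suggests compression as a remedy.

Balani, Yoon and Loizou [1] took up this suggestion. Their method C-PEARL-SGD compresses strategy increments and converges exactly with deterministic gradients. With one local step and compressor variance $\omega$, their guarantee is $O((1+\omega)\kappa\log(1/\epsilon))$ rounds. For random sparsification, the factor $1+\omega$ cancels the saving per round, so the total traffic remains of order $n^2d\kappa\log(1/\epsilon)$.

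A better method might avoid this. Each player outputs only $d$ numbers per round, so it is not clear that it needs $nd$ numbers as input. The server could send different sketches to different players, let some of them lag, or use error feedback. In distributed minimization, independent compression across clients provably reduces the uplink cost [9]. We therefore ask:

> *Can any method reach equilibrium without, in effect, broadcasting the joint strategy to the players in every round?*

We prove that in high dimension, with the oracle access used in MpFL, the answer is no.

### 1.1 Main contributions

⋄ **The broadcast is necessary.** A fifth of the players must *each* receive $\Omega(D\kappa\log(1/\epsilon))$ bits (Theorem 2). Only server-to-player bits are counted, and the encoding and schedule are arbitrary.

⋄ **Optimality of increment sharing.** C-PEARL-SGD with scalar rounding matches this bound in $n$, $d$, $\kappa$ and $\epsilon$ simultaneously (Corollary 5). Its uplink costs only $O(D\kappa\log(1/\epsilon))$ bits in total, which is smaller by a factor of $n$ than any method's downlink.

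⋄ **A unified analysis.** One master theorem also settles strongly monotone Lipschitz games and potential games (Corollary 6). Table 2 summarizes the results.

To our knowledge, earlier bit lower bounds either depend at most logarithmically on the condition number, or prescribe the compressor and impose a span condition. Appendix A gives the comparison.

## 2 Multiplayer Federated Learning and Downlink Protocols

In this section, we fix the communication model and the classes of games, and explain the idea of the lower bound.

**Games.** Player $i\in[n]$ controls $x^i\in\mathbb R^d$ and minimizes $f_i(x^i;x^{-i})$. The joint strategy is $x\in\mathbb R^D$. Let $F(x)=(\nabla_{x^i}f_i(x))_{i\in[n]}$, and let $x_\star$ be the equilibrium, so that $F(x_\star)=0$. Methods start at the origin, and we normalize $\|x_\star\|\le1$.

**Oracle.** In one call, player $i$ chooses any $w^{-i}$ and receives the entire function $f_i(\cdot\,;w^{-i})$. A single call thus covers any number of local gradient steps, a proximal step or an exact best response.

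**Protocols.** An *$N$-call protocol* has unlimited shared randomness and runs for $N$ steps. Each step has three parts.

1. The server, knowing all earlier queries and answers, selects a player and sends it a binary string, possibly empty.
2. That player makes one oracle call. The query may depend arbitrarily on the steps at which it was selected, the strings it has received and its own earlier answers.
3. The query and its answer reach the server exactly and at no cost.

Finally, the server outputs $\hat x$. Let $B_i$ be the total length of the strings sent to player $i$.

This model includes biased and unbiased compression, error feedback, momentum, partial participation and asynchronous updates. Exact gradients are a special case of the stochastic and finite-sum settings of [1], so our lower bounds apply there too.

A limit on $N$ is unavoidable when the uplink is free. With $D+1$ calls each, the players can reveal a quadratic game to the server without receiving anything.

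### 2.1 Why the broadcast is needed

Let $z$ be the server's current estimate of the equilibrium. We call the squared distance from $z^j$ to the span of the $j$-th blocks of player $i$'s queries the *staleness* of the link $(i,j)$.

In our games, the error is governed by the total staleness. A query can remove staleness from a link, but its answer moves $z$ in a new random direction. This puts all but about a $1/\kappa$ fraction of the removed staleness onto other links. The total must therefore turn over about $\kappa$ times before the error halves.

After every constant number of turnovers, a constant fraction of the links must have acquired a new random direction in $\mathbb R^d$. Each such direction costs $\Omega(d)$ bits, and there are $\Theta(n^2)$ links.

### 2.2 Assumptions

**Assumption 1 (CVX, SM).** Each $f_i(\cdot\,;x^{-i})$ is convex and $L_i$-smooth.

We consider three classes of games satisfying Assumption 1 and $\|x_\star\|\le 1$.

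* $\mathcal C_{\rm sco}$ is the class of [1, 2]. For all $x$,
$$\langle F(x),x-x_\star\rangle\ge\mu\|x-x_\star\|^2\quad\text{(QSM)},\qquad \langle F(x),x-x_\star\rangle\ge\tfrac1\ell\|F(x)\|^2\quad\text{(SCO)}.$$
Its condition number is $\kappa=\ell/\mu$.
* In $\mathcal C_{\rm mon}$, the operator $F$ is $\mu$-strongly monotone and $L$-Lipschitz.
* In $\mathcal C_{\rm pot}$, we have $F=\nabla\varphi$ for a $\mu$-strongly convex, $L$-smooth potential $\varphi$.

## 3 Hard Games and Quantized Methods

### 3.1 Three random quadratic games

Fix $n\ge4$, $N\ge1$ and $K\ge4$, and set
$$h=\lfloor n/2\rfloor,\quad m=hd,\quad q=1-\tfrac1K,\quad \delta=1-q^2,\quad \Lambda=nNK,\quad T=\lceil\Lambda^4\rceil .$$
Note that $1/K\le\delta\le2/K$ and $q^2\ge9/16$.

Split the first $2h$ players into two teams of size $h$. If $n$ is odd, the last player has objective $\frac12\|x^n\|^2$ and is ignored from now on. A *link* is an ordered pair $(i,j)$ of players from different teams, so there are $2h^2$ links.

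Fix a public vector $a\in\mathbb R^{2m}$ with $\|a\|^2=\delta/2$. For $\chi\in\{0,1,-1\}$, define
$$f_i(x)=\frac{1+\chi q^2}{2}\|x^i\|^2-\Big\langle x^i,\;a^i+\frac q{\sqrt h}\sum_{j:\,(i,j)\text{ a link}}G_{ij}x^j\Big\rangle .$$
Then
$$F(x)=(1+\chi q^2)x-qAx-a,\qquad A=\big(G_{ij}/\sqrt h\big)=\begin{pmatrix}0&U\\U'&0\end{pmatrix}. \tag{1}$$
The $m\times m$ matrices $U$ and $U'$ are drawn as follows.

* For $\chi=0$, they are the top-left corners of two independent Haar orthogonal matrices of order $m+T+1$.
* For $\chi=\pm1$, the matrix $U$ has independent $\mathcal N(0,1/m)$ entries and $U'=\chi U^\top$.

The case $\chi=-1$ has pairwise zero-sum couplings, like the quadratic experiment in [1].

**Table 1.** Parameters of the hard games.

| $\chi$ | Conditions on $F$ | Constants | Condition number |
|---|---|---|---|
| $0$ | those of $\mathcal C_{\rm sco}$ | $\mu=1/K,\ \ell=2$ | $\kappa=2K$ |
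| $-1$ | those of $\mathcal C_{\rm mon}$ | $\mu=1/K,\ L=3$ | $L/\mu=3K$ |
| $1$ | those of $\mathcal C_{\rm pot}$ | $\mu=1/(2K^2),\ L=5$ | $L/\mu=10K^2$ |

We use the following bound from [16]. Let $Y$ be an $m\times k$ matrix, $k\le m$, with independent $\mathcal N(0,1/m)$ entries. Then each of the events
$$s_{\max}(Y)>1+\sqrt{k/m}+t,\qquad s_{\min}(Y)<1-\sqrt{k/m}-t \tag{2}$$
has probability at most $e^{-mt^2/2}$.

**Proposition 1.** *These games satisfy Assumption 1. With probability at least $1-e^{-m/(8K^4)}$, they satisfy Table 1 and $\|A\|\le3$.*

*Proof.* Assumption 1 holds because $0<1+\chi q^2\le2$.

If $\chi=0$, then $\|A\|\le1$. Hence $J=I-qA$ satisfies $\langle Jw,w\rangle\ge\|w\|^2/K$ and $2\langle Jw,w\rangle-\|Jw\|^2=\|w\|^2-q^2\|Aw\|^2\ge0$.

If $\chi=\pm1$, then (2) gives $\|A\|\le2+1/(2K^2)$ with the stated probability. For $\chi=-1$, the matrix $A$ is skew-symmetric, so $F$ is $\delta$-strongly monotone and $3$-Lipschitz. For $\chi=1$, the Jacobian is symmetric, with eigenvalues between $(1-q)^2-1/(2K^2)=1/(2K^2)$ and $5$. ∎

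### 3.2 Quantized methods

In iteration $p$, let $\mathcal Q_p$ round each coordinate, randomly and without bias, to an adjacent multiple of $\Delta_p$. Its variance is at most $\sigma_p^2:=D\Delta_p^2/4$.

All players hold the same iterates, initialized at zero. To exchange $\mathcal Q_p(\gamma F(w))$, each player computes and rounds its own block, and the server forwards all blocks. An integer $k$ is sent in unary, using $|k|+2$ bits.

* **C-PEARL-SGD** [1], with one local step:
$$x^+=x-\mathcal Q_p(F(x)/\ell).$$
* **Extragradient** [21], with $\gamma=1/(4L)$:
$$y=x-\mathcal Q_p(\gamma F(x)),\qquad x^+=x-\mathcal Q_p(\gamma F(y)).$$
* **Accelerated gradient** [22], with $\beta=\frac12\sqrt{\mu/L}$ and output $v$:
$$y=\frac{x+\beta v}{1+\beta},\quad \tilde u=\mathcal Q_p\Big(\frac\beta\mu F(y)\Big),\quad x^+=y-2\beta\tilde u,\quad v^+=(1-\beta)v+\beta y-\tilde u .$$

## 4 Complexity Guarantees

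In this section, we state the lower bound, then the matching upper bounds, and then combine them. The proofs are in Appendix B.

### 4.1 The master lower bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge4$, $K\ge4$, $d\ge(nNK)^C$ and $\chi\in\{0,1,-1\}$. Run any $N$-call protocol on the random game (1), and let $B$ be the $\lceil n/5\rceil$-th largest of $B_1,\dots,B_n$. With probability at least $0.99$, the game satisfies Table 1, $\|x_\star\|\le1$, and*
$$\|\hat x-x_\star\|^2\;\ge\;\frac14\exp\left(-\frac CK\Big(1+\frac BD\Big)\right).$$

Neither the game nor the required dimension depends on a target accuracy.

### 4.2 Unified upper bounds

As in [1], we analyze the algorithms through one parametric inequality. Let $W_p$ be the sum of the squared norms of the vectors passed to $\mathcal Q_p$ in iteration $p$. There are at most two such vectors.

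**Assumption 2.** There are constants $K'\ge1$ and $r_0\ge 1$, and random variables $\Psi_p$ bounding the squared error of the output after $p$ iterations, such that $\Psi_0\le r_0$ and
$$\mathbb E\Psi_{p+1}\le\Big(1-\frac1{K'}\Big)\mathbb E\Psi_p-\frac1{10}\mathbb EW_p+3\sigma_p^2 .$$

**Lemma 3.** *Assumption 2 holds for:*

* *C-PEARL-SGD on $\mathcal C_{\rm sco}$, with $K'=2\kappa$ and $r_0=1$;*
* *extragradient on $\mathcal C_{\rm mon}$, with $K'=4L/\mu$ and $r_0=1$;*
* *accelerated gradient on $\mathcal C_{\rm pot}$, with $K'=2\sqrt{L/\mu}$ and $r_0=2L/\mu$.*

**Theorem 4.** *Under Assumption 2, set $r_p=(1-\frac1{2K'})^pr_0$ and $\Delta_p^2=2r_p/(3K'D)$. For $\epsilon\le1/2$, the expected squared error after $\lceil2K'\log(r_0/\epsilon)\rceil$ iterations is at most $\epsilon$. The total uplink, and the downlink to each player, are $O(DK'\log(r_0/\epsilon))$ bits in expectation.*

### 4.3 Optimal downlink complexity

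Let $\mathrm{Down}(\mathcal C)$ be the least worst-case value of $\mathbb E\sum_iB_i$ over $N$-call protocols that achieve $\mathbb E\|\hat x-x_\star\|^2\le\epsilon$ on every game in $\mathcal C$.

In both corollaries, $n\ge4$ and $\epsilon$ is below an absolute constant. The budget $N$ is at least the number of calls used in Theorem 4, and $d\ge(nNK)^C$, with $K$ determined by Table 1.

**Corollary 5.** *For $\kappa\ge8$,*
$$\mathrm{Down}(\mathcal C_{\rm sco})=\Theta\big(n^2d\,\kappa\log(1/\epsilon)\big),$$
*and C-PEARL-SGD attains this value.*

In particular, a method that sends each player $b$ bits per round needs $\Omega((D/b)\kappa\log(1/\epsilon))$ rounds. Up to the word length, the slowdown $1+\omega$ that [1] obtains for random sparsification is therefore necessary for every compression scheme with the same message size.

**Corollary 6.** *For $L/\mu\ge160$,*
$$\mathrm{Down}(\mathcal C_{\rm mon})=\Theta\Big(n^2d\,\frac L\mu\log\frac1\epsilon\Big).$$
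*If also $\epsilon\le\mu/L$, then*
$$\mathrm{Down}(\mathcal C_{\rm pot})=\Theta\Big(n^2d\,\sqrt{L/\mu}\,\log\frac1\epsilon\Big).$$

So the quadratic growth in $n$ persists even when the players descend a common strongly convex potential.

**Table 2.** Total downlink cost in high dimension.

| Class | Lower and upper bound | Optimal method |
|---|---|---|
| QSM and SCO | $n^2d\,\kappa\log(1/\epsilon)$ | C-PEARL-SGD |
| Strongly monotone, Lipschitz | $n^2d\,(L/\mu)\log(1/\epsilon)$ | Quantized extragradient |
| Potential | $n^2d\sqrt{L/\mu}\,\log(1/\epsilon)$ | Quantized accelerated gradient |

## 5 Conclusion

We determined the downlink complexity of high-dimensional MpFL up to absolute constants, which we did not optimize. Increment sharing brings the cost down to a constant number of bits per coordinate, player and round. No other encoding or schedule improves the order of the total. Scaling MpFL to many players therefore requires additional structure, such as sparse or low-rank interactions, or a stronger oracle.

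Our lower bound is for the oracle of Section 2. It does not cover players who can differentiate with respect to the others' strategies or read their coupling matrices directly. Whether the same bound holds for the sum of uplink and downlink in those models remains open.

# Appendix

Appendix A discusses related work, and Appendix B contains the proofs for Section 4.

## A Related Works

**Communication in multiplayer games.** The papers [1, 2] prove upper bounds. Luo, Rodomanov and Stich [3] prove round lower bounds for two-player saddle problems with partial-gradient oracles. They consider gradient-span methods with messages of unlimited size.

**Bit lower bounds in distributed minimization.** The bounds of [4, 5, 6] allow arbitrary encodings and, unlike ours, place no limit on local access to the objectives. They depend at most logarithmically on the condition number, and [5] leaves this dependence open.

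**Lower bounds for classes of compressors.** The closest downlink results are [7, 8]. They concern nonconvex minimization by zero-respecting methods whose messages are randomly sparsified. The uplink bounds of [9, 10] also restrict the method and prescribe the compressor. These results do not rule out an encoding chosen by the algorithm designer.

**Origins of the techniques.** Random matrices are a standard source of matrix-vector query lower bounds [11, 12]. Gaussian conditioning on two-sided queries appears in [13], and the quadratic term in our matrix $M_t$ plays the role of the Onsager correction there. The principle that tracking a moving target costs bits underlies data-rate theorems in control [14]. Our staleness update resembles the residual push for PageRank [15]. The new step is to show that every protocol induces such a flow on the links, and to charge that flow to individual players' downlinks. The upper bounds combine known ideas: stochastic rounding [18], shrinking grids [19] and compressed acceleration [20].

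## B Missing Proofs from Section 4

In B.1–B.5, we fix the shared randomness, so the protocol is deterministic. We extend it arbitrarily to histories on which it is undefined. A vector belonging to one player is viewed as an element of $\mathbb R^{2m}$ by padding with zeros.

Put $\eta=6d^{-1/8}$. By choosing $C$ large, we may assume that $\eta$ is smaller than any fixed negative power of $\Lambda\ge16$.

For $\chi=\pm1$, the *Gaussian law* is the actual law of the game. For $\chi=0$, it is an auxiliary law under which $U$ and $U'$ are independent with independent $\mathcal N(0,1/m)$ entries. Lemma 9 transfers our estimates from it to the actual law.

### B.1 Probes and innovations

The answer to a call by player $i$ at $w^{-i}$ is determined by the products $G_{ij}w^j$. We reveal these one link at a time.

A *probe* on a link $(i,j)$ takes a unit vector $u$ in block $j$, orthogonal to all earlier probe vectors on that link, and reveals $G_{ij}u$. By Gram–Schmidt, each call is simulated by at most $h$ probes. Write $(i_t,j_t,u_t)$ for probe $t$, and let $E^t_{ij}$ be the span of the vectors probed on $(i,j)$ up to time $t$.

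The protocol ends after $T_0\le hN$ probes. At that time, $E_{ij}^{T_0}$ is the span of the $j$-th blocks of player $i$'s queries. Let $P_{ij}$ be the orthogonal projection onto this space.

For the analysis, we continue probing until time $T$. The rule, given in B.5, depends only on earlier results. Nothing before B.5 depends on which rule is used.

Define the *innovation* $g_t$, a vector in block $i_t$, as follows.

* If $\chi=0$, then $g_t=G_{i_tj_t}u_t$.
* If $\chi=\pm1$, then $g_t$ is the component of $G_{i_tj_t}u_t$ orthogonal to $E^{t-1}_{j_ti_t}$.

Set
$$\hat A_t=\frac1{\sqrt h}\sum_{r\le t}\big(g_ru_r^\top+\chi\,u_rg_r^\top\big).$$

**Lemma 7.**

*(a) Block $(i,j)$ of $A-\hat A_t$ vanishes on $E^t_{ij}$.*

*(b) Under the Gaussian law and given the earlier results, $g_t\sim\mathcal N(0,\Pi_t/d)$, where $\Pi_t$ is an orthogonal projection in block $i_t$ of rank at least $d-T$. For a fixed player $i$, this remains true at steps with $i\notin\{i_t,j_t\}$ if we also condition on all blocks $G_{ik}$ and $G_{ki}$.*

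*Proof.* (a) For $\chi=0$, this follows from the orthonormality of the probes on a link. Let $\chi=\pm1$, and let $r\le t$ be a probe on $(i,j)$. Then
$$\sqrt h\,(\hat A_t)_{ij}u_r=g_r+\chi\sum_{r'\le t\text{ on }(j,i)}\langle g_{r'},u_r\rangle u_{r'} .$$
Terms with $r'>r$ vanish by the definition of $g_{r'}$. For $r'<r$, we have $u_r\perp E_{ij}^{r'-1}$, so
$$\langle g_{r'},u_r\rangle=\langle G_{ji}u_{r'},u_r\rangle=\chi\langle u_{r'},G_{ij}u_r\rangle .$$
The second term above is therefore the projection of $G_{ij}u_r$ onto $E_{ji}^{r-1}$, and the total is $G_{ij}u_r$.

(b) After adaptively chosen linear measurements, an isotropic Gaussian vector keeps its law on the orthogonal complement of the measured directions. Write $G=G_{i_tj_t}$. The measurements of $G$ so far are $Gu$ for $u\in E_{i_tj_t}^{t-1}$ and, if $\chi\ne0$, also $G^\top v$ for $v\in E^{t-1}_{j_ti_t}$. The linear functionals defining $g_t$ are orthogonal to all of these. They are also orthogonal to every functional of a block involving a third player. ∎

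Let $H_t$ be the span of the $i_t$-th blocks of
$$a,\quad u_1,\dots,u_t,\quad g_1,\dots,g_{t-1},\quad e_1,\dots,e_{t-1},\quad\text{and, if }t>T_0,\ \hat x .$$
Define $e_t$ recursively as the normalized component of $g_t$ orthogonal to $H_t$. This component is nonzero almost surely. The space $H_t$ is determined by the earlier results and has dimension at most $3T$. The unit vector $e_t$ lies in block $i_t$ and is orthogonal to every vector in the list.

### B.2 New directions cost bits

For a player $i$, let $\mathcal T_i$ be the set of times $t\le T_0$ at which $i_t$ is in the team opposite to $i$ and $j_t\ne i$. Let $\mathcal G$ be the event that
$$\|g_t-e_t\|\le\eta\quad\text{for all }t\le T, \tag{3}$$
$$\sum_{t\in\mathcal T_i}\|P_{i\,i_t}\,g_t\|^2\le\frac{8B_i}d+\eta\quad\text{for all }i. \tag{4}$$
This event is determined by the results of the probes. Put $\theta=d^{3/4}$.

**Lemma 8.** *Under the Gaussian law, $\mathcal G$ fails with probability at most $e^{-\theta/2}$.*

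*Proof.* By Lemma 7(b) and Gaussian concentration, the following holds with probability at least $1-3e^{-\theta}$: both $\big|\|g_t\|-1\big|$ and the norm of the projection of $g_t$ onto $H_t$ are at most $2d^{-1/8}$. This gives $\|g_t-e_t\|\le6d^{-1/8}$.

For (4), fix $i$ and condition on all blocks involving $i$. A *view* of player $i$ records the steps at which it is selected and the strings it receives. There are at most $2^N\cdot2^{b+N}\cdot2^b=4^{b+N}$ views with $b$ bits in total, counting the choices of steps, lengths and bits.

Consider any fixed view, whether or not it occurs. Together with the player's own oracle, it determines the player's queries. Hence it determines projections $P'_{ij}$ of rank at most $N$ onto the spans of their blocks. Let $X$ be the left side of (4) with $P'_{ij}$ in place of $P_{ij}$, using the innovations of the actual run.

Whether $t\in\mathcal T_i$ is determined before $g_t$ is revealed. By Lemma 7(b), each term of $dX$ is, given the past, dominated by a chi-squared variable with $N$ degrees of freedom. Hence $\mathbb Ee^{dX/4}\le2^{NT/2}\le e^{NT}$, and
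$$\Pr\big[dX/4\ge NT+2(b+N)+\theta\big]\le e^{-2(b+N)-\theta}.$$
The sum over all views is at most $e^{-\theta}\sum_{b\ge0}(4/e^2)^{b+N}\le3e^{-\theta}$. Outside this event, the bound holds in particular for the view that occurs. Thus
$$d\sum_{t\in\mathcal T_i}\|P_{i\,i_t}g_t\|^2\le8B_i+8N+4NT+4\theta\le8B_i+\eta d .$$
The total failure probability is at most $3(T+n)e^{-\theta}\le e^{-\theta/2}$. ∎

**Lemma 9.** *Under the actual law of the game, $\mathcal G$ fails with probability at most $e^{-\theta/4}$.*

*Proof.* Only $\chi=0$ needs an argument. Each probe can be read off from one product $Uw$ or $U'w$. After orthogonalizing and padding, the run is determined by the products of $U$, and of $U'$, with $T$ adaptively chosen orthonormal vectors each. Collect these products in $Y,Y'\in\mathbb R^{m\times T}$.

Under both laws, $U$ and $U'$ are independent and invariant under right multiplication by orthogonal matrices. Given earlier products, this invariance persists on the orthogonal complement of the earlier vectors. By induction, $(Y,Y')$ has the law of the first $T$ columns of $U$ and $U'$. It remains to compare two densities on $\mathbb R^{m\times T}$.

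For $T\le m$ and $m+T\le M$, the $m\times T$ corner of a Haar orthogonal matrix of order $M$ has density proportional to $\det(I-Y^\top Y)^{(M-m-T-1)/2}$ on $\mathcal B=\{Y:\|Y\|\le1\}$ [17]. Our choice $M=m+T+1$ makes it uniform on $\mathcal B$.

The Gaussian density has the form
$$\gamma(Y)=\gamma_0\exp\Big(\frac m2\big(T-\|Y\|_F^2\big)\Big),$$
so it is at least $\gamma_0$ on $\mathcal B$. Put $\nu=3\sqrt{T/m}\le1$. By (2), the set of matrices with all singular values in $[1-\nu,1+\nu]$ has Gaussian measure at least $1/2$. This set lies in $(1+\nu)\mathcal B$, and $\gamma\le\gamma_0e^{mT\nu}$ on it. Therefore
$$\tfrac12\le\gamma_0\,e^{2mT\nu}\operatorname{vol}(\mathcal B).$$
The uniform density is thus at most $2e^{2mT\nu}\gamma$ everywhere. For the pair $(Y,Y')$, the density ratio is at most $4\exp(12T^{3/2}\sqrt{hd})\le e^{\theta/4}$. Now apply Lemma 8. ∎

The rest of the lower bound is deterministic. **From now on, we assume $\mathcal G$ and the conclusion of Proposition 1.** Together they have probability at least $0.99$.

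### B.3 The flow of staleness

Define the staleness of a vector $x$ at time $t$ by
$$\rho^t_{ij}(x)=\operatorname{dist}^2(x^j,E^t_{ij}),\qquad S^t(x)=\sum_{(i,j)\text{ a link}}\rho^t_{ij}(x).$$
The function $\sqrt{S^t}$ is a seminorm, and $S^t(x)\le h\|x\|^2$.

Let $V_t=h^{-1/2}\sum_{r\le t}e_ru_r^\top$. The $e_r$ are orthonormal, so $V_t^\top V_t$ is block diagonal. Its $j$-th block is the average of the $h$ projections onto the spaces $E^t_{ij}$. Hence
$$\|V_t\|\le1,\qquad\|x-V_t^\top V_tx\|^2\le S^t(x)/h. \tag{5}$$
Set
$$M_t=I-q\hat A_t+\chi q^2V_t^\top V_t,\qquad \bar M_t=(I-\chi qV_t^\top)(I-qV_t).$$
Their difference is
$$\Xi_t:=M_t-\bar M_t=-\frac q{\sqrt h}\sum_{r\le t}\Big((g_r-e_r)u_r^\top+\chi\,u_r(g_r-e_r)^\top\Big).$$
By (3) and (5), $\|\Xi_t\|\le2T\eta$ and $\|\bar M_t^{-1}\|\le K^2$. Thus $M_t$ is invertible, with $\|M_t^{-1}\|\le2K^2$.

Define the *estimate* $z_t=M_t^{-1}a$ and its total staleness $S_t=S^t(z_t)$. In particular, $z_0=a$ and $S_0=h\delta/2$.

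For any $s$, the *walk from $s$* is defined by $y_s=z_s$ and, for $t>s$,
$$\alpha_t=\langle u_t,y_{t-1}\rangle,\qquad y_t=y_{t-1}+\frac{q\,\alpha_t}{\sqrt h}\,e_t .$$
The next lemma shows that the walk obeys an exact staleness balance and stays close to the estimate.

**Lemma 10.**

*(a) $\|z_t-x_\star\|\le14K^2\sqrt{hS_t}$.*

*(b) At step $t$ of a walk, the staleness of $(i_t,j_t)$ falls by $\alpha_t^2$. The staleness of each of the $h$ links $(k,i_t)$ rises by $q^2\alpha_t^2/h$, and the others are unchanged. Consequently,*
$$S^t(y_t)=S^{t-1}(y_{t-1})-\delta\alpha_t^2,\qquad \alpha_t^2\le S^{t-1}(y_{t-1})\le S_s,$$
$$\|y_t-z_s\|^2=\frac{q^2}{h\delta}\big(S_s-S^t(y_t)\big). \tag{6}$$

*(c) For $s\le t\le T$, the walk from $s$ satisfies $\|y_t-z_t\|\le\Lambda^{-10}\sqrt{S_s}$.*

*Proof.* (a) Substituting $a=M_tz_t$ into (1) gives
$$F(z_t)=-q(A-\hat A_t)z_t+\chi q^2(z_t-V_t^\top V_tz_t).$$
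We have $\|A-\hat A_t\|\le3+2+2T\eta\le6$. Lemma 7(a) then gives
$$\|(A-\hat A_t)z_t\|^2\le\sum_i\Big(\sum_j6\sqrt{\rho^t_{ij}(z_t)}\Big)^2\le36hS_t .$$
With (5), we obtain $\|F(z_t)\|\le7\sqrt{hS_t}$. The claim follows because $\mu\ge1/(2K^2)$ in all three cases.

(b) The range of $M_s-I$ lies in the span of the $u_r$ and $g_r$ with $r\le s$. So $z_s$ lies in the span of these vectors and $a$. It follows that $e_t$ is orthogonal to $y_{t-1}$. It is also orthogonal to every $E^t_{k\,i_t}$. The step therefore adds $q^2\alpha_t^2/h$ to the staleness of each link $(k,i_t)$.

On the link $(i_t,j_t)$, the block $y^{j_t}$ is unchanged and the subspace gains the orthogonal direction $u_t$. This removes $\alpha_t^2$. Summing over links gives the recursion, and (6) follows from the orthonormality of the $e_t$.

(c) We have $\langle u_r,y_t\rangle=\langle u_r,z_s\rangle$ for $r\le s$, and $\langle u_r,y_t\rangle=\alpha_r$ for $s<r\le t$. Therefore
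$$(I-qV_t)y_t=(I-qV_s)z_s .$$
This vector is orthogonal to $e_r$ for all $r>s$, so $\bar M_ty_t=\bar M_sz_s$. Since $a=M_sz_s$,
$$M_ty_t-a=\Xi_t(y_t-z_s)+(\Xi_t-\Xi_s)z_s .$$
By (b), the first term has norm at most $2T^2\eta\sqrt{S_s}$.

For the second term, let $r>s$. Since $u_r\perp E^s_{i_rj_r}$, we have $|\langle u_r,z_s\rangle|\le\sqrt{S_s}$. If $\chi\ne0$, then $g_r-e_r\perp E^s_{j_ri_r}$, so $|\langle g_r-e_r,z_s\rangle|\le\eta\sqrt{S_s}$. The second term thus has norm at most $2T\eta\sqrt{S_s}$.

Applying $M_t^{-1}$ gives $\|y_t-z_t\|\le8K^2T^2\eta\sqrt{S_s}\le\Lambda^{-10}\sqrt{S_s}$. ∎

### B.4 Half of the links acquire a new direction

**Lemma 11.** *Consider the walk from $s$ up to a time $s'\le T_0$, and put $\Phi=\sum_{s<t\le s'}\alpha_t^2$. Suppose that $\Phi\ge1000\,S^{s'}(y_{s'})$ and $\Phi>0$. Then at least $h^2$ links $(i,j)$ satisfy*
$$\sum_{s<t\le s':\ i_t=j,\ j_t\ne i}\|P_{ij}e_t\|^2\ge\frac1{900}. \tag{7}$$

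*Proof.* Let $\Phi_{ij}$ be the part of $\Phi$ coming from probes on $(i,j)$, and put $\Phi_i=\sum_j\Phi_{ij}$. Let $\rho_{ij}$ and $\rho'_{ij}$ be the stalenesses of the walk at times $s$ and $s'$, and put $\rho_i'=\sum_j\rho'_{ij}$. By hypothesis, $\sum_i\rho_i'\le0.001\Phi$.

Lemma 10(b) gives the balance equation
$$\Phi_{ij}+\rho'_{ij}=\rho_{ij}+\frac{q^2}h\Phi_j,\qquad\text{so}\qquad\Phi_{ij}\ge\frac{\Phi_j}{2h}-\rho'_{ij}. \tag{8}$$

*The flow is spread out.* Write $\Phi_{\mathcal X}$ and $\Phi_{\mathcal Y}$ for the sums of the $\Phi_i$ over the two teams. Summing (8) over $j$ gives
$$\Phi_i\ge\frac{\Phi_{\mathcal Y}}{2h}-\rho_i'\qquad(i\in\mathcal X). \tag{9}$$
Summing over $i\in\mathcal X$ gives $\Phi_{\mathcal X}\ge\Phi_{\mathcal Y}/2-0.001\Phi$. Since $\Phi_{\mathcal X}+\Phi_{\mathcal Y}=\Phi$, we get $\Phi_{\mathcal X}\ge0.33\Phi$. The same statements hold with the teams exchanged.

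Fix a link $(i,j)$, and let $k$ range over the $h-1\ge h/2$ teammates of $i$. By (9),
$$\sum_k\Phi_k\ge0.33\Phi/4-0.001\Phi\ge0.08\Phi .$$
Applying (8) to the links $(j,k)$ now gives
$$\sum_k\Phi_{jk}\ge0.04\,\Phi/h-\rho'_j. \tag{10}$$

*Choice of links.* Put $\phi=\Phi/h^2$. Discard the link $(i,j)$ if
$$\rho'_j>0.002\,\Phi/h,\qquad\text{or}\qquad\rho'_{ij}>0.004\,\phi,\qquad\text{or}\qquad\Phi_{ij}>4\phi .$$
By Markov's inequality, these conditions discard at most $h^2/2$, $h^2/4$ and $h^2/4$ links, respectively. At least $h^2$ links remain.

*A remaining link satisfies (7).* Define
$$v=\frac q{\sqrt h}\sum_{s<t\le s':\ i_t=j,\ j_t\ne i}\alpha_te_t ,$$
and let $w$ be $y^j_{s'}$ minus the projection of $y_s^j$ onto $E^s_{ij}$. By (10),
$$\|v\|^2=\frac{q^2}h\sum_k\Phi_{jk}\ge0.019\,\phi .$$
The vectors $e_t$ with $t>s$ are orthonormal, and they are orthogonal to $y_s^j$ and to $E^s_{ij}$. Together with (8), this gives
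$$\langle v,w\rangle=\|v\|^2,\qquad\|w\|^2=\rho_{ij}+\frac{q^2}h\Phi_j=\Phi_{ij}+\rho'_{ij}\le4.004\,\phi .$$
Since $E^s_{ij}\subseteq E^{s'}_{ij}\subseteq E^{T_0}_{ij}$, we also have $\|w-P_{ij}w\|^2\le\rho'_{ij}\le0.004\,\phi$. Therefore
$$\|v\|^2\le\|P_{ij}v\|\,\|w\|+\|v\|\sqrt{0.004\,\phi},$$
and so
$$\frac{\|P_{ij}v\|}{\|v\|}\ge\frac{\sqrt{0.019}-\sqrt{0.004}}{\sqrt{4.004}}\ge\frac1{30}.$$
By Cauchy–Schwarz, the square of this ratio is at most the left side of (7). ∎

### B.5 Proof of Theorem 2

**Step 1: each epoch reduces the staleness only slightly.** Divide $[0,T_0]$ into epochs, starting at $0$. An epoch starting at $s$ uses the walk from $s$. It ends at the first time $t\le T_0$ with $t>s$ and
$$\sum_{s<r\le t}\alpha_r^2\ge1000\,S^t(y_t).$$
Such an epoch is *complete*. If there is no such time, the epoch is the last one and ends at $T_0$. Let $R$ be the number of complete epochs.

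Consider a nonempty epoch from $s$ to $t$ with $S_s>0$. The stopping condition fails at time $t-1$, so Lemma 10(b) gives $S_s\le(1+1000\delta)S^{t-1}(y_{t-1})$. The last step loses at most a factor $1-\delta$. Hence
$$S^t(y_t)\ge\frac{1-\delta}{1+1000\delta}\,S_s\ge\max\Big\{e^{-1002\delta},\frac1{1002}\Big\}S_s .$$
By Lemma 10(c),
$$\sqrt{S_t}\ge\sqrt{S^t(y_t)}-\Lambda^{-10}\sqrt{hS_s}\ge(1-\delta/4)\sqrt{S^t(y_t)}.$$
Thus $S_t\ge e^{-1003\delta}S_s>0$. By induction over the epochs,
$$\lambda:=S_{T_0}/S_0\ge e^{-1003\,\delta\,(R+1)}. \tag{11}$$

**Step 2: each complete epoch costs bits.** Give player $i$ one credit for each complete epoch and each link $(i,j)$ that satisfies (7) in that epoch. By Lemma 11, there are at least $h^2R$ credits in total. Each of the $2h$ players holds at most $hR$ of them. Therefore at least $h/2\ge n/5$ players hold at least $hR/4$ credits each.

The credits of player $i$ involve disjoint subsets of $\mathcal T_i$. For each of these players, (3) and (4) give
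$$\frac{hR}{3600}\le\sum_{t\in\mathcal T_i}\|P_{i\,i_t}e_t\|^2\le\frac{16B_i}d+2\eta+2T\eta^2 .$$
Since $hd\ge2D/5$, it follows that
$$R\le1+1.5\cdot10^5\,B/D. \tag{12}$$

**Step 3: staleness forces error.** We now specify the probes after $T_0$. Let $y_t$ be the walk from $T_0$. Probe $t$ takes a link $(i,j)$ with the largest $\rho^{t-1}_{ij}(y_{t-1})$. Its vector $u_t$ is the normalized component of $y^j_{t-1}$ orthogonal to $E^{t-1}_{ij}$. This rule depends only on earlier results. On runs where it is undefined, we use any fixed admissible rule; such runs lie outside $\mathcal G$.

With this choice, $\alpha_t^2\ge S^{t-1}(y_{t-1})/(2h^2)$. Since $T-T_0\ge T/2$,
$$S^T(y_T)\le e^{-\delta T/(4h^2)}S_{T_0}\le e^{-\Lambda^2}S_{T_0}\le\Lambda^{-20}S_{T_0}.$$
Lemma 10(c) then gives $\sqrt{S_T}\le2\Lambda^{-10}\sqrt{hS_{T_0}}$. Using Lemma 10(a), Lemma 10(c) and $S_0\le\Lambda$, we obtain
$$\|y_T-z_T\|+\|z_T-x_\star\|\le(1+28K^2h)\Lambda^{-10}\sqrt{S_{T_0}}\le\Lambda^{-5}\sqrt\lambda. \tag{13}$$

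The vectors $e_t$ with $t>T_0$ are orthogonal to both $z_{T_0}$ and $\hat x$. So (6) and $S_0=h\delta/2$ give
$$\|y_T-\hat x\|^2\ge\|y_T-z_{T_0}\|^2\ge\frac{q^2}2(1-\Lambda^{-20})\lambda\ge0.28\,\lambda .$$
With (13), this yields $\|\hat x-x_\star\|^2\ge\lambda/4$. The error bound in the theorem follows from (11), (12) and $\delta\le2/K$.

**Step 4: normalization.** Let $y^\circ_t$ be the walk from $0$. Its increments are orthogonal to $a$, so (6) gives
$$\|y_T^\circ\|^2\le\delta/2+q^2/2=1/2 .$$
Lemma 10(b) and (c), applied to this walk, give $\|z_T-y_T^\circ\|\le\Lambda^{-9}$ and $\lambda\le2$. With (13), we conclude that $\|x_\star\|\le1$. ∎

### B.6 Proof of Lemma 3

Expectations below are conditional on the current iterates.

**C-PEARL-SGD.** Take $\Psi=\|x-x_\star\|^2$ and $u=F(x)/\ell$. By (SCO) and (QSM), $\langle u,x-x_\star\rangle\ge\max\{\|u\|^2,\Psi/\kappa\}$. Hence
$$\mathbb E\Psi^+\le\Psi-\langle u,x-x_\star\rangle+\sigma_p^2\le\Big(1-\frac1{2\kappa}\Big)\Psi-\frac12\|u\|^2+\sigma_p^2 .$$

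**Extragradient.** Take $\Psi=\|x-x_\star\|^2$, and let $\xi$ be the first rounding error. We have the identity
$$\|x-\gamma F(y)-x_\star\|^2=\Psi-2\gamma\langle F(y),y-x_\star\rangle-\|x-y\|^2+\|\gamma(F(x)-F(y))+\xi\|^2 .$$
The last term is at most $\frac18\|x-y\|^2+2\|\xi\|^2$. Strong monotonicity gives
$$2\gamma\langle F(y),y-x_\star\rangle\ge\gamma\mu\Psi-\tfrac12\|x-y\|^2 .$$
Adding the variance of the second rounding, we get
$$\mathbb E\Psi^+\le(1-\gamma\mu)\Psi-\tfrac38\mathbb E\|x-y\|^2+3\sigma_p^2 .$$
Finally, $\|\gamma F(x)\|^2\le\mathbb E\|x-y\|^2$ and $\|\gamma F(y)\|^2\le2\|\gamma F(x)\|^2+\frac18\|x-y\|^2$. So $\mathbb EW_p\le\frac{25}8\mathbb E\|x-y\|^2$, which proves the claim.

**Accelerated gradient.** Normalize $\varphi(x_\star)=0$. Take $\Psi=\frac2\mu\varphi(x)+\|v-x_\star\|^2$, so that $\Psi_0\le2L/\mu$, and let $u=\frac\beta\mu F(y)$. Smoothness gives
$$\tfrac2\mu\mathbb E\varphi(x^+)\le\tfrac2\mu\varphi(y)-4\|u\|^2+\mathbb E\|\tilde u\|^2 .$$
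Using $\beta(v-y)=y-x$, followed by strong convexity, we get
$$\begin{aligned}\mathbb E\|v^+-x_\star\|^2&\le(1-\beta)\|v-x_\star\|^2+\beta\|y-x_\star\|^2\\&\quad-\tfrac2\mu\big\langle F(y),\,\beta(y-x_\star)+(1-\beta)(y-x)\big\rangle+\mathbb E\|\tilde u\|^2\\&\le(1-\beta)\Psi-\tfrac2\mu\varphi(y)+\mathbb E\|\tilde u\|^2 .\end{aligned}$$
Since $\mathbb E\|\tilde u\|^2\le\|u\|^2+\sigma_p^2$, adding the two bounds gives $\mathbb E\Psi^+\le(1-\beta)\Psi-2\|u\|^2+2\sigma_p^2$. ∎

### B.7 Proof of Theorem 4

The choice of $\Delta_p$ gives $3\sigma_p^2=r_p/(2K')$. By induction, $\mathbb E\Psi_p\le r_p$, which proves the error bound.

Put $\psi_p=\mathbb E\Psi_p/r_p\in[0,1]$. Assumption 2 gives
$$\frac{\mathbb EW_p}{10\,r_p}\le\psi_p-\psi_{p+1}+\frac1{K'} .$$
Summing over the $R'=\lceil2K'\log(r_0/\epsilon)\rceil$ iterations yields $\sum_p\mathbb EW_p/\Delta_p^2\le15D(K'+R')$.

A coordinate with value $c$ costs $2+|c|/\Delta_p\le3+c^2/\Delta_p^2$ bits in expectation. The expected length of all rounded vectors is therefore at most $6DR'+15D(K'+R')=O(DR')$. Each block is uploaded once and forwarded once to each player. ∎

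### B.8 Proofs of Corollaries 5 and 6

The upper bounds follow from Lemma 3 and Theorem 4. For potential games, $\epsilon\le\mu/L$ ensures that $\log(r_0/\epsilon)=O(\log(1/\epsilon))$.

For the lower bounds, choose $\chi$ and $K\ge4$ from Table 1, and rescale the objectives to obtain the prescribed $\mu$. Take a protocol with expected squared error at most $\epsilon$ on the class. By Markov's inequality, the probability that the random game lies in the class and the squared error exceeds $2\epsilon$ is at most $1/2$.

Theorem 2 then shows that, with probability at least $0.49$, the game lies in the class and
$$\sum_iB_i\ge\frac n5\,B\ge\frac{nD}5\Big(\frac KC\log\frac1{8\epsilon}-1\Big).$$
For $\epsilon$ below an absolute constant, the right side is $\Omega(nDK\log(1/\epsilon))$. By averaging, some fixed game in the class has expected downlink cost of at least this order. ∎
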